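\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=20mm]{geometry}
\usepackage{hyperref}
\DeclareMathOperator{\detect}{Detect}
\DeclareMathOperator{\retr}{Retrieve}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ol}{\overline}
\newcommand{\step}[1]{\smallskip\noindent{\it Step $(#1)$.}}
\newcommand{\stage}[1]{\medskip\noindent\textbf{#1:}}

\begin{document}
\title{A Min-Cut Theorem for Verified Retrieval and the Cost of\\ Error Detection in Arbitrary Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of the $n$ vertices of a connected graph holds an $m$-bit symbol, and the vertices must decide by a deterministic static protocol whether their symbols form a codeword. Shangguan and Tamo bounded the communication cost from below by a linear program over cuts. How close to such a bound can a code come on an arbitrary fixed network, as $m\to\infty$?

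Our main theorem settles this question when a designated vertex must also learn the codeword. For every network and all parameters $(n,k,d)$, a vector of edge loads is asymptotically attained by some code if and only if it satisfies the cut conditions. For detection alone, we deduce that on every network a suitable MDS code of dimension $k\le n/2$ meets the full cut program within a factor $1+O(k\log k/n)$. The factor is $1$ for $k=1$ and $k=n/2$, and less than $2$ for all $k$. On the complete graph, every $\F_{2^m}$-linear MDS code with $k<n/2$ has retrieval cost $n/2+k-1+o(1)$, which answers the collinearity question of Shangguan and Tamo. At the other extreme, for $k\ge 2n/3$ there are MDS codes for which sending all symbols to one vertex is asymptotically optimal on every network.
\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a connected graph on $n$ vertices, let $Q=\{0,1\}^m$, and let $C\subseteq Q^V$ be a code with $|Q|^k$ codewords. Vertex $v$ holds a symbol $x_v$. In the error detection problem $\detect(G,C)$ of Shangguan and Tamo \cite{ST}, the vertices exchange messages along the edges, on a schedule fixed in advance, and must decide without error whether $x\in C$. The least possible number of transmitted bits, divided by $m$, is denoted by $|\detect(G,C)|$.

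The trivial protocol routes all symbols to one vertex $r$. It solves a harder problem as well, since $r$ learns the codeword whenever the input is accepted. We call this problem \emph{verified retrieval}, and denote it by $\retr(G,r,C)$ and its normalized cost by $|\retr(G,r,C)|$. It is the task of reading a file from a storage network while certifying that all nodes are consistent with it.

For the repetition code $Rep$, Alon, Efremenko and Sudakov \cite{AES} proved that the fractional cut packing number of $G$ is a lower bound on the cost. They attained it on Hamiltonian graphs and some other families, and asked whether it is always attained. Shangguan and Tamo extended the bound to codes of large distance. They also proved that linear protocols cost at least $n-1$, which is the cost of the trivial protocol on $K_n$. They asked which codes admit a cheaper protocol on $K_n$, and in particular whether $(n,2)$ Reed--Solomon codes do \cite[Section 7, Problems (2) and (3)]{ST}.

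A cut bound treats each side of a cut as a single party. The question behind these problems is whether one protocol, run by separate vertices, can be optimal across all cuts at once. Our results are as follows. In all of them the graph and the code parameters are fixed and $m\to\infty$.

\begin{itemize}
\item We determine the capacity region of verified retrieval for every network and all $(n,k,d)$, when the code may be designed for the network (Theorem \ref{main}). For MDS codes the answer is that \emph{verification needs no additional capacity}. If every set of $k$ vertices, acting alone, could route its symbols to $r$, then the same capacities asymptotically suffice to retrieve the codeword and check all $n$ symbols.

\item For detection, the best $(n,k)$ MDS code meets the full cut program on every network within a factor $1+O(k\log k/n)$, and within an additive $\binom k2$, when $k\le n/2$. For every $k$ it meets the program within a factor $2\max\{k,n-k\}/n<2$ (Theorem \ref{best}). So the program is exact for $k=n/2$ and for $k=1$; the latter case is the question of \cite{AES}.

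\item On $K_n$ the code need not be designed. Every $\F_{2^m}$-linear MDS code with $k<n/2$ has retrieval cost $n/2+k-1+o(1)$, and hence a nontrivial detection protocol (Theorem \ref{linear}). This solves Problem (3) of \cite{ST} for large $m$.

\item On general networks the choice of the code matters. For $k\ge 2n/3$ there are MDS codes for which the trivial protocol is asymptotically optimal on every network, and for every $k$ we determine the cost of the worst MDS code within a factor $3$ (Theorem \ref{worst}). On bounded-degree expanders the best and the worst codes differ by a factor $\Omega(\log k)$.
\end{itemize}

To prove the main theorem we split each symbol into two halves. A linear network code distributes predictions of the first halves, which are compared locally. The \emph{same} transmissions give $r$ an orthogonal projection of the vector of second halves. A real vector lies in a subspace exactly when projection onto that subspace preserves its length, and lengths can be compared with $o(m)$ bits. The two uses of the network interfere with each other, and we build this interference into the definition of the code.

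{\it Related work.} The protocols of \cite{AES,ST} rest on Behrend's construction \cite{Behrend}, from which we take the idea of comparing Euclidean lengths; see \cite{ER} for a recent account of equality testing. Vrana and Christandl \cite{VC}, extending an argument of Strassen, used sums of local quadratic forms to prove a min-cut theorem for distilling GHZ states. Theirs is a tensor counterpart of our case $k=1$, in which no messages have to be computed from inputs. Our network codes use the time expansion of \cite{ACLY} and the determinant method of \cite{KM}. The two optimization problems that govern our best and worst codes also arise in robust network design, where Goyal, Olver and Shepherd \cite{GOS} separated them by a logarithmic factor as models of dynamic and oblivious routing. Other borrowed tools are credited where they are used.

\section{Preliminaries}

Put $q=2^m$ and $t^+=\max\{t,0\}$. For integers $k\ge1$ and $2\le d\le n-k+1$, an \emph{$(n,k,d)$ code} is a set of $q^k$ words of $Q^V$ with minimum distance at least $d$. Thus any
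$$s:=n-d+1$$
symbols determine a codeword. The code is an \emph{$(n,k)$ MDS code} if $s=k$. Codes need not be linear.

For $T\subseteq V$, let $\ol T$ be its complement and $\delta(T)$ the set of edges between $T$ and $\ol T$. A function on vertices or edges is extended to sets by summation. A \emph{flow} is a function on ordered pairs of adjacent vertices with $f(u,v)=-f(v,u)$, and we write $\partial f(v)=\sum_u f(v,u)$. By the max-flow min-cut theorem, for rational $w\ge0$ on $E$ and rational $g$ on $V$ with $g(V)=0$, there is a rational flow with $|f|\le w$ and $\partial f=g$ if and only if $g(T)\le w(\delta(T))$ for all $T$.

All protocols are deterministic and \emph{static}: the sender, the receiver and the length of each message are fixed in advance. The \emph{load} $w(e)$ is the number of bits sent along $e$, in both directions together, divided by $m$. The \emph{cost} is $w(E)$. In \cite{ST} it suffices that some vertex knows the answer. We assume that all vertices learn it, which takes $O(n)$ further bits and changes the loads by $o(1)$. For the same reason, our protocols may let any vertex reject.

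The \emph{view} of a vertex consists of its symbol and the strings sent along its edges. The next lemma is a form of \cite[Lemma 2.1]{ST}.

\begin{lemma}\label{glue}
Fix a protocol for $\detect(G,C)$. Suppose that $x\in Q^V$ and an assignment of strings to the edges give each vertex a view that it has on some codeword. Then these strings are the ones sent on input $x$, and $x\in C$.

In particular, the codewords that produce given strings on $\delta(T)$ form a product $X\times Y\subseteq Q^T\times Q^{\ol T}$. On this product the views in $T$ depend only on the first factor, and the views in $\ol T$ only on the second.
\end{lemma}

\begin{proof}
By induction on the rounds, each sender transmits the assigned message, because it would do so on a codeword with the same view. So every vertex ends with an accepting view. For the second statement, take two codewords with the same strings on $\delta(T)$, and use the views of the first on $T$ and those of the second on $\ol T$.
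\end{proof}

\begin{lemma}\label{cuts}
The load of a protocol for $\retr(G,r,C)$, where $C$ is an $(n,k,d)$ code, satisfies
\begin{equation}\label{rooted}
w(\delta(T))\ge k-(s-|T|)^+\qquad\text{for all }T\subseteq V\setminus\{r\}.
\end{equation}
The load of a protocol for $\detect(G,C)$, where $C$ is an $(n,k)$ MDS code, satisfies
\begin{equation}\label{unrooted}
w(\delta(T))\ge\min\{|T|,|\ol T|,k,n-k\}\qquad\text{for all }T\subseteq V.
\end{equation}
\end{lemma}

\begin{proof}
The $q^k$ codewords are covered by at most $q^{w(\delta(T))}$ products $X\times Y\subseteq C$. Since any $s$ symbols determine a codeword, $|Y|\le q^{(s-|T|)^+}$ and $|X|\le q^{(s-|\ol T|)^+}$. For $s=k$ this gives $w(\delta(T))\ge k-(k-|T|)^+-(k-|\ol T|)^+$, which is \eqref{unrooted}. If $r\in\ol T$ learns the codeword, then $|X|=1$, which gives \eqref{rooted}.
\end{proof}

\section{A min-cut theorem for verified retrieval}

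In this section we show that \eqref{rooted} is also sufficient. Fix $G$, $r$ and $(n,k,d)$. Call $w:E\to\mathbb{R}_{\ge0}$ \emph{attainable} if, for every $\epsilon>0$ and all sufficiently large $m$, some $(n,k,d)$ code $C$ has a protocol for $\retr(G,r,C)$ with load at most $w(e)+\epsilon$ on every edge $e$.

\begin{theorem}\label{main}
For every connected graph $G$, every vertex $r$ and all parameters $(n,k,d)$, a vector $w$ is attainable if and only if it satisfies \eqref{rooted}.
\end{theorem}

\begin{corollary}
The minimum of $|\retr(G,r,C)|$ over all $(n,k,d)$ codes tends, as $m\to\infty$, to the minimum of $w(E)$ over all $w\ge0$ satisfying \eqref{rooted}.
\end{corollary}

We need two lemmas. The first is a network coding statement, arranged to work over the integers and modulo powers of $2$ at the same time.

Suppose that every vertex has some input vectors and some output vectors, whose lengths are prescribed rational multiples of a parameter $h$. In a \emph{linear scheme}, every message and every output coordinate of a vertex is a fixed integer combination of its input coordinates and the messages it has already received. A \emph{task} selects a possibly empty segment of each input and output vector, with endpoints at prescribed rational multiples of $h$. Suppose that it selects $h\alpha_v$ input coordinates and $h\beta_v$ output coordinates at $v$. Given capacities $c(u,v)\ge0$ on ordered pairs of adjacent vertices, the task is \emph{feasible} if some rational flow $f\le c$ has $\partial f=\alpha-\beta$. Its \emph{minor} is then the determinant of the square matrix that maps the selected inputs to the selected outputs.

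\begin{lemma}\label{network}
Given rational capacities $c$, finitely many feasible tasks and $\epsilon>0$, there are $h$ and a linear scheme that sends at most $h(c(u,v)+\epsilon)$ integers from $u$ to $v$, in which the minors of all the tasks are odd.
\end{lemma}

\begin{proof}
Let $D$ be a common denominator of all the data, including one flow for each task. Put $h=DN\ell$, with $N$ and $\ell$ to be chosen, and group the coordinates into blocks of length $\ell$. Use $N+n$ rounds, in each of which $Dc(u,v)$ blocks go from $u$ to $v$. This is $hc(u,v)(1+n/N)$ integers in total, which is within the bound once $N$ is large.

Each task on its own can be carried out by forwarding. Indeed, after discarding cycles, its integral flow $Df$ splits into simple paths from the vertices with $\alpha_v>\beta_v$ to those with $\alpha_v<\beta_v$. At most $Dc(u,v)$ of these paths use $(u,v)$. Start one selected input block along each path in each of the first $N$ rounds, and advance it by one edge per round. At every vertex, match the remaining selected input blocks with the remaining selected output blocks. The selected outputs are now a permutation of the selected inputs.

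Next treat each block as a scalar, and all the coefficients of the scheme as indeterminates over $\F_2$. By the previous paragraph, every minor is a nonzero polynomial. Their product does not depend on $\ell$, so for large $\ell$ it is nonzero at some point with coordinates in $\F_{2^\ell}$. Replace each coefficient by its $\ell\times\ell$ multiplication matrix over $\F_2$, and read the entries as the integers $0$ and $1$. Modulo $2$, the resulting integer scheme is the scheme over $\F_{2^\ell}$. Hence all its task minors are odd.
\end{proof}

The second lemma is the only nonlinear ingredient of the protocol.

\begin{lemma}\label{norm}
Let $\Psi$ be a fixed integer $K\times N$ matrix with $K<N$ and an odd $K\times K$ minor, and let $M=2^\tau$. Suppose that each of the $N$ coordinates belongs to a vertex, which holds that coordinate of $z^1,\dots,z^L\in\{0,\dots,M-1\}^N$, and that $r$ knows the integer vectors $\Psi z^j$. Then, with $O(L+\tau)$ bits of static communication, $r$ can decide whether every $z^j$ lies in $\Psi^{\top}\Z_M^K$ modulo $M$, and if so recover all of them.
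\end{lemma}

\begin{proof}
Write $\Psi=(\Psi_1\mid\Psi_2)$ with $\Delta=\det\Psi_1$ odd, and put $H=(-\Psi_2^\top\adj(\Psi_1^\top)\mid\Delta I)$. Since $\Delta$ is invertible both modulo $M$ and in $\mathbb R$, the kernel of $H$ is the image of $\Psi^\top$ over either ring.

The vertices broadcast a constant number of leading bits of every coordinate. This gives everyone approximations $\tilde z^j$ with $\|H(z^j-\tilde z^j)\|_\infty<M/2$. Let $\beta^j$ be $H\tilde z^j/M$ rounded to a nearest integer vector. Then $Hz^j\equiv0\pmod M$ if and only if $Hz^j=M\beta^j$. Everyone can compute
$$\gamma^j=MH^\top(HH^\top)^{-1}\beta^j,\qquad\text{which satisfies}\quad H\gamma^j=M\beta^j,\quad\Psi\gamma^j=0.$$
So the condition to be tested is that $z^j-\gamma^j$ lies in the real image of $\Psi^\top$. The orthogonal projection of $z^j-\gamma^j$ onto this image is $p^j=\Psi^\top(\Psi\Psi^\top)^{-1}\Psi z^j$, which $r$ knows. By Pythagoras' theorem, the condition holds for all $j$ if and only if
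$$\sum_j\|z^j-\gamma^j\|^2=\sum_j\|p^j\|^2.$$
Each vertex sends to $r$ the contribution of its own coordinates to the left side. This is a rational number of size $O(LM^2)$ with a fixed denominator, so it takes $O(\tau+\log L)$ bits. If equality holds, then $z^j=p^j+\gamma^j$ for all $j$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Necessity follows from Lemma \ref{cuts}. For sufficiency we may increase $w$ slightly and assume that it is rational.

\stage{The network code}
Let $S$ be a set of $s$ vertices, and join a new source to each of them by an arc of capacity $1$. A cut separating the source from $r$ has capacity $w(\delta(T))+|S\setminus T|$ for some $T\not\ni r$, and this is at least $k$ by \eqref{rooted}. So there are a rational vector $a^S\in[0,1]^V$ supported on $S$ and a rational flow $f^S$ with
$$a^S(V)=k,\qquad |f^S|\le w,\qquad \partial f^S=a^S-k\mathbf 1_r.$$
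Fix one such set $S_0$, write $b=a^{S_0}$ and $g=f^{S_0}$, and put
$$c(u,v)=w(uv)+g(u,v).$$
Then $c\ge0$ and $c(u,v)+c(v,u)=2w(uv)$.

Give vertex $v$ two inputs, $y'_v$ of length $hb_v$ and $z_v$ of length $h$, and an output $y''_v$ of length $h(1-b_v)$. Give $r$ a further output $\xi$ of length $2kh$. For each $S$ we impose two tasks.
\begin{itemize}
\item[(T1)] Select all of $y'_v$ and the first $ha^S_v$ coordinates of $z_v$, for every $v$, and the output $\xi$.
\item[(T2)] Select the last $h(b_v-a_v^S)^+$ coordinates of $y'_v$ and the first $h(a_v^S-b_v)^+$ coordinates of $y''_v$, for every $v$.
\end{itemize}
The flows $g+f^S$ and $g-f^S$ are both at most $c$, and they show that (T1) and (T2), respectively, are feasible. Fix $h$ and a scheme as in Lemma \ref{network}. Put $y_v=(y'_v,y''_v)$, and drop the subscript $v$ to denote concatenation over all vertices. The scheme computes
$$y=Ay'+Bz,\qquad \xi=Py'+Rz$$
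for fixed integer matrices $A,B,P,R$.

Let $J_S$ consist of the first $ha_v^S$ of the $h$ positions of each vertex $v$, so that $|J_S|=kh$. The rows of $A$ in $J_S\cap J_{S_0}$ simply copy coordinates of $y'$. Hence, by (T2), the rows of $A$ in $J_S$ have odd determinant. By (T1), so does the matrix $(P\mid R_{J_S})$, where the subscript selects columns.

Let $\Pi$ consist of the last $kh$ rows of $\adj(P\mid R_{J_{S_0}})$, and put $\Psi=\Pi R$. Then $\Pi P=0$, so
\begin{equation}\label{cancel}
\Pi\xi=\Psi z.
\end{equation}
The matrix $\Pi$ has rank $kh$ modulo $2$, and $\Pi(P\mid R_{J_S})=(0\mid\Psi_{J_S})$. Therefore $\det\Psi_{J_S}$ is odd for every $S$.

\stage{The code}
Let $\tau=\lfloor\sqrt m\rfloor$ and $M=2^\tau$. Define
$$C_0=\{(y,z):\ z=\Psi^\top\alpha,\ \ y=Ay'+Bz,\ \ \alpha,y'\in\Z_M^{kh}\},$$
where the symbol of $v$ is $(y_v,z_v)\in\Z_M^{2h}$. For every $S$, the coordinates of $z$ in $J_S$ determine $\alpha$, and then those of $y$ in $J_S$ determine $y'$. All these coordinates are stored in $S$. Thus $C_0$ has $M^{2kh}$ words and is an $(n,k,d)$ code with symbols of $2h\tau$ bits.

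Put $L=\lfloor m/(2h\tau)\rfloor-1$. Let $C$ be the product of $L$ copies of $C_0$ and one $(n,k)$ Reed--Solomon code, which occupies the remaining $\Theta(\sqrt m)$ bits of each symbol. This is an $(n,k,d)$ code over $\{0,1\}^m$.

\stage{The protocol}

\step{i} The Reed--Solomon parts are sent to $r$, which checks them.

\step{ii} For each of the $L$ copies, the vertices run the linear scheme over $\Z$ on the representatives in $\{0,\dots,M-1\}$ of their stored $y'_v$ and $z_v$. Vertex $v$ rejects unless its output equals its stored $y''_v$ modulo $M$.

\step{iii} By \eqref{cancel}, $r$ now knows $\Psi z$ for every copy. It tests by Lemma \ref{norm} whether $z\in\Psi^\top\Z_M^{kh}$ in all copies.

\stage{Verification}
Steps $(ii)$ and $(iii)$ test exactly the two equations defining $C_0$, so the protocol accepts precisely the words of $C$. On acceptance $r$ knows $z$. It finds $y'$ from $Py'=\xi-Rz$, since $P$ has full column rank, and then it computes $y$.

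Every integer sent in Step $(ii)$ has absolute value $O(M)$ and takes $\tau+O(1)$ bits. So this step sends at most $2h(w(e)+\epsilon)L(\tau+O(1))\le(w(e)+\epsilon+o(1))m$ bits along $e$. The other steps use $O(\sqrt m)$ bits. As $\epsilon$ is arbitrary, $w$ is attainable.
\end{proof}

\section{Error detection with the best MDS codes}

Let $\Lambda(G,k)$ be the minimum of $w(E)$ over all $w\ge0$ satisfying \eqref{unrooted}. For $k\le n/2$, keeping only the constraints with $|T|=k$ gives the bound of \cite[Theorem 3.3]{ST} for MDS codes. For $k=1$, duality shows that $\Lambda(G,1)$ is the fractional cut packing number of \cite{AES}.

Let $\sigma_j(G)$ be the minimum, over all vertices $r$, of the sum of the distances from $r$ to its $j$ nearest vertices, counting $r$ itself. Thus $\sigma_n(G)$ is the cost of the trivial protocol with the best root.

\begin{theorem}\label{best}
Let $G$ be connected, let $\Lambda=\Lambda(G,k)$, and let $D_m$ be the minimum of $|\detect(G,C)|$ over all $(n,k)$ MDS codes over $\{0,1\}^m$. Then $D_m\ge\Lambda-o(1)$, and the following hold.
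\begin{itemize}
\item[$(a)$] If $k\le n/2$, then $D_m\le\Lambda+\sigma_k(G)+o(1)$, and
$$\sigma_k(G)\le\min\left\{\binom k2,\ \frac{2(k-1)(1+\ln 2k)}{n}\,\Lambda\right\}.$$
\item[$(b)$] For every $k$, $D_m\le\dfrac{2\max\{k,n-k\}}{n}\,\Lambda+o(1)$.
\end{itemize}
\end{theorem}

In particular, the ratio of the upper and lower bounds tends to $1$, uniformly over all networks, when $k\log k=o(n)$. Every $(n,1)$ MDS code becomes $Rep$ after relabeling the symbols at each vertex, so we also obtain the following.

\begin{corollary}
For every connected graph $G$, $|\detect(G,Rep)|=\Lambda(G,1)+o(1)$. If $k=n/2$, then $D_m=\Lambda(G,k)+o(1)$.
\end{corollary}

\begin{proof}[\textbf{Proof of Theorem \ref{best}}]
The lower bound is Lemma \ref{cuts}. Let $w$ be a rational solution of \eqref{unrooted} with $w(E)=\Lambda$.

$(a)$ Choose $r$ and its $k$ nearest vertices so as to attain $\sigma_k(G)$. Add $1$ to $w$ along a shortest path from each of these vertices to $r$. Let $T\not\ni r$. If $|\ol T|\ge k$, then \eqref{unrooted} already gives weight $\min\{k,|T|\}$ to $\delta(T)$. Otherwise it gives weight $|\ol T|$, and at least $k-|\ol T|$ of the added paths start in $T$. So the new vector satisfies \eqref{rooted} with $s=k$, and Theorem \ref{main} gives the first claim.

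Connectivity gives $\sigma_k(G)\le0+1+\dots+(k-1)=\binom k2$. For the other estimate assume $k\ge2$, and let $\rho\ge1$ be the least radius of a ball with at least $k$ vertices. Then $\sigma_k(G)\le(k-1)\rho$. We bound $\rho$ using the random partition of \cite{CKR}. Choose $t\in\{0,\dots,\rho-1\}$ and an ordering of $V$ uniformly at random, and assign every vertex to the first vertex within distance $t$ of it. Every part $T$ has fewer than $k$ vertices, so $w(\delta(T))\ge|T|$. Hence the edges between different parts have weight at least $n/2$.

For an edge $uv$, let $N_t$ be the set of vertices within distance $t$ of $\{u,v\}$, with $N_{-1}=\emptyset$. Then $|N_t|<2k$ for $t<\rho$. If the first vertex of $N_t$ lies in $N_{t-1}$, then both $u$ and $v$ are assigned to it. So they are separated with probability at most
$$\frac1\rho\sum_{t=0}^{\rho-1}\frac{|N_t|-|N_{t-1}|}{|N_t|}\le\frac{1+\ln 2k}{\rho}.$$
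Taking expectations gives $n/2\le\Lambda(1+\ln 2k)/\rho$, as required.

$(b)$ Here we split each edge equally between its two directions, as in \cite{LL}. Put $\theta=\max\{k,n-k\}/n$ and $c(u,v)=\theta w(uv)$. Let $b_v=k/n$ for all $v$, and let $a^S$ be the indicator vector of the $k$-set $S$. The quantity
$$a^S(T)-b(T)=\frac{n-k}{n}|T\cap S|-\frac kn|T\setminus S|$$
changes sign when $T$ is replaced by $\ol T$. Its absolute value is at most $\theta|T|$, and at most $k(n-k)/n=\theta\min\{k,n-k\}$. By \eqref{unrooted} it is therefore at most $\theta w(\delta(T))$ in absolute value, so all the tasks (T2) are feasible.

Repeat the construction in the proof of Theorem \ref{main} without $z$, $\xi$, the tasks (T1) and Step $(iii)$. The code $\{Ay'\}$ is MDS, and Step $(ii)$ tests membership in it. A symbol now has $h$ coordinates rather than $2h$, so we take $L=\lfloor m/(h\tau)\rfloor-1$. The load is at most $2\theta w(e)+2\epsilon+o(1)$ on every edge.
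\end{proof}

\section{Linear MDS codes over the complete graph}

The codes above were built for the network. On $K_n$, the optimal retrieval cost is attained by every linear MDS code of rate below $1/2$ over the field $Q=\F_{2^m}$.

\begin{theorem}\label{linear}
Let $k<n/2$, and let $C$ be any $\F_{2^m}$-linear $(n,k)$ MDS code. Then
$$|\detect(K_n,C)|\le|\retr(K_n,r,C)|=\frac n2+k-1+o(1),$$
where the error term is uniform in $C$.
\end{theorem}

The value $n/2+k-1$ is smaller than $n-1$ throughout this range. For $k=2$ and $n=3,4$ the trivial protocol is optimal by \cite{ST}, so Problem (3) of that paper has the following answer.

\begin{corollary}
Let $n\ge3$, and let $m$ be sufficiently large in terms of $n$. An $(n,2)$ Reed--Solomon code over $\F_{2^m}$, with arbitrary evaluation points, has a detection protocol on $K_n$ of cost less than $n-1$ if and only if $n\ge5$.
\end{corollary}

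We will cut the symbols into pieces on which the code acts almost separately. The pieces are given by traces, as in \cite{GuW}, and are aligned by the monomial construction of \cite{CJM}. For $\Gamma\subseteq\F_q$ and an $\F_2$-subspace $U\subseteq\F_q$, let $\Gamma U$ be the $\F_2$-span of the products of their elements, and let $\Gamma^iU$ be the $i$-th iterate.

\begin{lemma}\label{align}
Let $1\in\Gamma\subseteq\F_q$, and let $m$ be sufficiently large in terms of $|\Gamma|$, $J$ and $\epsilon>0$. Then there are $\F_2$-subspaces with $U_1+\dots+U_J=\F_q$ and $\dim\Gamma^2U_j\le(1+\epsilon)m/J$ for all $j$.
\end{lemma}

\begin{proof}
By commutativity, $1\le\dim\Gamma^i\F_2\le(i+1)^{|\Gamma|}$. This growth is polynomial, so for some $i$ bounded in terms of $|\Gamma|$ and $\epsilon$, the space $X=\Gamma^i\F_2$ satisfies $\dim\Gamma^2X\le(1+\epsilon/2)\dim X$. Put $e=\dim X=O(1)$.

If $Y$ is a subspace of dimension at most $m-e$, then at most $(|X|-1)(|Y|-1)<q-1$ nonzero elements $\theta$ have $\theta X\cap Y\ne0$. So we can greedily choose $\lfloor m/e\rfloor$ multiples $\theta X$ whose sum is direct. Let each $U_j$ be the sum of a separate group of $\lfloor m/(eJ)\rfloor$ of them. Then $\dim\Gamma^2U_j\le(1+\epsilon/2)m/J$, and $\sum_jU_j$ has codimension less than $eJ$. Adding a complement to $U_1$ increases $\dim\Gamma^2U_1$ by $O(1)$.
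\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{linear}}]
Let $W=V\setminus\{r\}$ and $N=n-1\ge2k$. For the lower bound, let $\alpha$ be the total load of the edges at $r$, and $\beta$ that of the other edges. Taking $T=W$ in \eqref{rooted} gives $\alpha\ge k$. Averaging \eqref{rooted} over the $k$-subsets of $W$ gives $\alpha+\gamma\beta\ge N$, where $\gamma=2(N-k)/(N-1)\ge1$. Hence $\alpha+\beta\ge k+(N-k)/\gamma=n/2+k-1$.

For the upper bound, fix a tournament on $W$ with all in-degrees at least $\lfloor(N-1)/2\rfloor\ge k-1$. Let $I_v$ consist of $v$ and $k-1$ of its in-neighbors. For each $k$-set $I$, the code is defined by equations $x_u=\sum_{i\in I}g^I_{ui}x_i$, $u\in V$. Let $\Gamma$ consist of $1$ and all these coefficients; its size is bounded in terms of $n$. Fix a large integer $R$, and apply Lemma \ref{align} with $J=RN$, indexing the subspaces by pairs $(t,v)$ with $1\le t\le R$ and $v\in W$.

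The \emph{long} and \emph{short $(t,v)$-pieces} of $a\in\F_q$ are the restrictions of the functional $\theta\mapsto\Tr(\theta a)$ to $\Gamma^2U_{t,v}$ and to $\Gamma U_{t,v}$, where $\Tr$ is the trace to $\F_2$. Write every piece in a fixed basis and pad it to $\ell=\lfloor(1+\epsilon)m/J\rfloor$ bits. We read it as a vector of $\lceil\sqrt\ell\rceil$ integers of $\lceil\sqrt\ell\rceil$ bits each. The sum of two such integer vectors takes $\ell+O(\sqrt\ell)$ bits.

For an input $x$, let $\hat x^v$ be the codeword that agrees with $x$ on $I_v$. The long $(t,v)$-pieces of the symbols in $I_v$ determine the short $(t,v)$-pieces of all symbols of $\hat x^v$. We claim that $x\in C$ if and only if
\begin{equation}\label{pieces}
x_u\text{ and }\hat x^v_u\text{ have the same short $(t,v)$-piece, for all }t,\ v\in W,\ u\in V.
\end{equation}
Necessity is clear. Conversely, fix any $k$-set $I$. The syndrome entry $x_u-\sum_ig^I_{ui}x_i$ does not change when $x$ is replaced by $x-\hat x^v$. So by \eqref{pieces} its trace functional vanishes on every $U_{t,v}$. These spaces span $\F_q$, so the syndrome is zero.

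\stage{The protocol}
Steps $(i)$ and $(ii)$ are carried out for $t=1,\dots,R$, and Step $(i)$ once more for $t=R+1$. Pieces with first index $0$ or $R+1$ are defined to be zero. A vertex that rejects sends zeros from then on.

\step{i} For every arc $u\to v$ of the tournament, consider three vectors:
\begin{itemize}
\item $p'$, the short $(t-1,u)$-piece of $x_v$, which is known to $v$;
\item $p$, the prediction of $p'$ that $u$ made in the previous round (zero if $t=1$);
\item $\pi'$, the $(t,v)$-piece of $x_u$, long if $u\in I_v$ and short otherwise.
\end{itemize}
Vertex $u$ sends $p+\pi'$ to $v$, and $v$ takes $\pi=p+\pi'-p'$ as its estimate of $\pi'$. It rejects if $\pi$ is not the encoding of a piece of the expected kind.

\step{ii} From its own long $(t,v)$-piece and its estimates for the rest of $I_v$, vertex $v$ predicts the short $(t,v)$-pieces of all symbols. It rejects if its estimate for an in-neighbor outside $I_v$ differs from the prediction. It sends the $k$ long pieces to $r$. The root computes the same predictions, and rejects if the one for $x_r$ is wrong.

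\step{iii} If nobody has rejected, then $r$ knows $p$ and $\pi$ for every arc and every round. Since $p'-p=\pi'-\pi$,
$$\|p'-p\|^2=\|p'\|^2-\big(\|p\|^2+2\langle p,\pi'\rangle\big)+2\langle p,\pi\rangle.$$
The three terms on the right are known to $v$, $u$ and $r$, respectively. Each vertex adds up its terms over all arcs and rounds and sends the total to $r$, using $O(\sqrt m)$ bits. The root rejects unless the sum of all terms is zero.

\stage{Verification}
If $x\in C$, then by induction on $t$ all estimates and predictions are correct, and nobody rejects. The root knows all short pieces of all symbols, so it knows $x$.

Conversely, suppose that nobody rejects. Step $(iii)$ gives $p=p'$, and hence $\pi=\pi'$, for every arc and round. So the predictions of $v$ are the short pieces of $\hat x^v$. They agree with $x$ on $I_v$ by definition, on the other in-neighbors and on $r$ by Step $(ii)$, and on the out-neighbors because $p=p'$. Thus \eqref{pieces} holds and $x\in C$.

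The protocol sends $\big((R+1)\binom N2+RNk\big)\ell+O(\sqrt m)$ bits. Its cost is at most
$$(1+\epsilon)\Big(\big(1+\tfrac1R\big)\tfrac{N-1}2+k\Big)+o(1).$$
Taking $R$ large and $\epsilon$ small completes the proof.
\end{proof}

\section{Error detection with the worst MDS codes}

We now turn to the opposite extreme. Define
$$U(G,k)=\min_F\Big\{\sum_{v\in V}\dist(v,F)+k(|F|-1)\Big\},$$
where $F$ ranges over the nonempty vertex sets that induce connected subgraphs.

Every code of dimension $k$ can be tested at cost $U(G,k)+o(1)$. Each symbol is first routed to a nearest vertex of $F$. Then, along a rooted spanning tree of $F$, each vertex sends to its parent the $km$-bit index of a codeword that agrees with all symbols collected in its subtree, and rejects if there is none. The root makes the same test. For some MDS codes little more can be done.

\begin{theorem}\label{worst}
For every $1\le k<n$ and all large $m$, there is an $(n,k)$ MDS code $C$ over $\{0,1\}^m$ such that the following hold for every connected graph $G$ on $V$.
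\begin{itemize}
\item[$(a)$] $|\detect(G,C)|\ge U(G,k)/3-o(1)$.
\item[$(b)$] If $k\ge2n/3$, then $|\detect(G,C)|=\sigma_n(G)+o(1)$.
\end{itemize}
\end{theorem}

\begin{corollary}
On graphs of bounded degree whose edge expansion is bounded away from zero, and for $m$ large in terms of $n$, the best $(n,k)$ MDS codes have detection cost $\Theta(n)$ and the worst have cost $\Omega(n\log k)$.
\end{corollary}

\begin{proof}
A suitable constant load satisfies \eqref{unrooted}, and the singleton cuts give $\Lambda\ge n/2$. So Theorem \ref{best} gives the first claim. For the second, if $|F|-1\ge n/\sqrt k$ then $k(|F|-1)\ge n\sqrt k$. Otherwise $|F|\le2n/\sqrt k$, and for large $k$ half of the vertices are at distance $\Omega(\log k)$ from $F$. For bounded $k$ the bound $n/2$ suffices.
\end{proof}

The next lemma says that any protocol for a suitable code has a set $F$ of vertices that essentially learn the codeword, and that the other symbols must reach $F$ uncompressed. Note that (A) below has no truncation at $k$ or $n-k$, in contrast with \eqref{unrooted}.

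\begin{lemma}\label{informed}
Let $0<\eta<1/3$, and let $m$ be a sufficiently large multiple of $a=\lceil\log_2n\rceil$. There is an $(n,k)$ MDS code $C$ with the following property. Take any connected $G$ and any protocol for $\detect(G,C)$ of cost at most $n^2$, and let $w$ be its load divided by $1-3\eta$. Then there is a nonempty $F\subseteq V$ such that
\begin{itemize}
\item[\rm(A)] $w(\delta(T))\ge|T|$ whenever $T\cap F=\emptyset$;
\item[\rm(B)] $w(\delta(T))\ge k$ whenever both $T$ and $\ol T$ meet $F$.
\end{itemize}
\end{lemma}

\begin{proof}
We first plant many random words in an MDS code, using the subcode switching of Potapov \cite{Pot}. View $Q$ as a vector space over $K=\F_{2^a}$, and let $C_1\subseteq Q^n$ be the product of $m/a$ copies of an $(n,k)$ Reed--Solomon code over $K$. For $x\in Q^n$, let $c(x)\in C_1$ agree with $x$ in the first $k$ positions. Let $W_x\subseteq Q$ be the $K$-span of the symbols of $x-c(x)$, and let $D_x=C_1\cap W_x^n$. Then $D_x$ is an MDS code over the alphabet $W_x$, of size at most $\kappa=|K|^{nk}$.

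On any $k$ positions, $c(x)+D_x$ and $x+D_x$ project bijectively onto the same set. So replacing the first by the second in $C_1$ gives an MDS code that contains $x$. Such replacements can be made simultaneously when the sets $c(x)+D_x$ are disjoint.

Draw $N=\lfloor q^k/(8\kappa^2)\rfloor$ independent uniform samples from $Q^n$. For a uniform $x$, the word $c(x)$ is uniform in $C_1$ and independent of $D_x$. Hence the sets $c(x)+D_x$ of two samples meet with probability at most $\kappa^2/q^k$. By Markov's inequality, with probability at least $3/4$, at least half of these sets meet no other. In that case some MDS code $C$ contains at least $N/2$ distinct samples.

Next we show that the samples do not concentrate in any sparse set with a short description. A \emph{catalog} specifies a graph on $V$, a string length at most $n^2m$ for each edge, and a set $\mathcal R_v$ of at most $q^{k-\eta}$ views for each vertex. There are $2^{O(mq^{k-\eta})}$ catalogs. Given a catalog, a set $T$ and strings $\mu$ on $\delta(T)$, let $X_{T,\mu}\subseteq Q^T$ consist of those $x_T$ for which $\mu$ extends to the edges inside $T$ so that every $v\in T$ has its view in $\mathcal R_v$. Put $Y_V=X_{V,\emptyset}$, and for $T\ne V$ put
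$$Y_T=\{x\in Q^n:\ x_T\in X_{T,\mu}\text{ for some $\mu$ with }|X_{T,\mu}|\le q^\eta\}.$$
Let $N'=N/2^{n+1}$. A fixed set of density at most $q^{-\eta}$ contains at least $N'$ samples with probability at most $2^Nq^{-\eta N'}=2^{-\Omega(mq^k)}$. By a union bound we can fix the samples and $C$ so that
\begin{equation}\label{sparse}
\text{every $Y_T$, from any catalog, that contains at least $N'$ samples has density greater than }q^{-\eta}.
\end{equation}

Now take a protocol with load $w_0$. Let $\mathcal R_v$ be the set of views that $v$ has on more than $q^\eta$ codewords. These sets form a catalog. For $x\in C$, let $F(x)$ be the set of vertices $v$ whose view on $x$ is not in $\mathcal R_v$. There is a set $\mathcal X$ of at least $N'$ distinct samples in $C$ that have the same value $F(x)=F$.

If $F$ were empty, then $\mathcal X\subseteq Y_V$. But $Y_V\subseteq C$ by Lemma \ref{glue}, and $C$ has density at most $q^{-1}$, contradicting \eqref{sparse}. So $F\ne\emptyset$.

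Suppose that $T\cap F=\emptyset$, and let $x\in\mathcal X$ produce the strings $\mu$ on $\delta(T)$. Then $x_T\in X_{T,\mu}$. By Lemma \ref{glue}, every element of $X_{T,\mu}$ combines with $x_{\ol T}$ to give a codeword on which the vertices of $F$ have the same views as on $x$. Thus $|X_{T,\mu}|\le q^\eta$, and $\mathcal X\subseteq Y_T$. The density of $Y_T$ is at most $q^{w_0(\delta(T))+\eta-|T|}$, so \eqref{sparse} gives $w_0(\delta(T))\ge|T|-2\eta$. This implies (A).

Suppose that both $T$ and $\ol T$ meet $F$. If a product from Lemma \ref{glue} contains a word of $\mathcal X$, then each of its factors has size at most $q^\eta$, because varying that factor does not change the view of some vertex of $F$. Hence $q^{w_0(\delta(T))+2\eta}\ge N'=\Omega(q^k)$. For large $m$ we get $w_0(\delta(T))\ge k-3\eta$, which implies (B).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{worst}}]
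We may assume that $a$ divides $m$. For other $m$, take a product with a Reed--Solomon code on between $a$ and $2a$ bits; a protocol for the product gives one for each factor. The trivial protocol costs less than $n^2$. So, letting $\eta\to0$ in Lemma \ref{informed}, it is enough to bound $w(E)$ under (A) and (B).

$(a)$ The sets $\{v:\dist(v,F)>t\}$, $t=0,1,\dots$, have disjoint cuts. So (A) gives $\sum_v\dist(v,F)\le w(E)$. By \cite{GW}, if nonnegative edge weights give weight at least $1$ to every cut separating $F$, then some tree containing $F$ has at most twice as many edges as the total weight. By (B) this applies to $w/k$. The vertex set of the tree shows that $U(G,k)\le3w(E)$.

$(b)$ Condition (B) passes to subsets of $F$, so we may assume that $F$ is minimal subject to (A). It is still nonempty, since (A) fails for $T=V$. We claim that $|F|\le2$. Otherwise take distinct $f_1,f_2,f_3\in F$. By minimality there are sets $T_i$ with $T_i\cap F=\{f_i\}$ and $w(\delta(T_i))<|T_i|$. Let $Z=T_1\cap T_2\cap T_3$, and let $P_i$ consist of the vertices that lie in $T_i$ and in neither of the other two sets. Then
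$$w(\delta(Z))+\sum_iw(\delta(P_i))\le\sum_iw(\delta(T_i)).$$
To see this, label each vertex by its membership vector in $\{0,1\}^3$. The four sets on the left correspond to the four labels of odd weight. An edge whose labels differ in $j$ places is counted $j$ times on the right and at most $\min\{j,2\}$ times on the left. Now $Z$ avoids $F$ and each $P_i$ separates $F$, so
$$|Z|+3k<\sum_i|T_i|\le2n+|Z|.$$
This contradicts $k\ge2n/3$.

Write $F=\{f_1,f_2\}$, possibly with $f_1=f_2$, and let $D=\dist(f_1,f_2)$. Put
$$\phi(v)=\dist(v,f_1)+\dist(v,f_2),\qquad\psi(v)=\dist(v,f_1)-\dist(v,f_2).$$
Along any edge, the absolute changes of $\phi$ and $\psi$ add up to at most $2$. For integers $t\ge D$ the sets $\{\phi>t\}$ avoid $F$, and for integers $-D\le t<D$ the sets $\{\psi>t\}$ separate $F$. Summing (A) and (B) over these sets gives
$$2w(E)\ge\sum_v(\phi(v)-D)+2Dk\ge\sum_v\phi(v)\ge2\sigma_n(G).$$
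The trivial protocol gives the matching upper bound.
\end{proof}

\section{Concluding remarks and open problems}

Cut conditions describe verified retrieval exactly when the code can be chosen, and they describe detection with the best MDS codes up to the factors in Theorem \ref{best}. We have not settled the following questions.

\begin{itemize}
\item[(1)] Is $\Lambda(G,k)$ attained on every network when $1<k<n/2$? For $k>n/2$ it need not be. Indeed, $\Lambda(K_n,n-1)=n/2$, whereas every $(n,n-1)$ MDS code costs at least $n-1$ by \cite[Theorem 3.1]{ST}. So Theorem \ref{best}$(b)$ is sharp in this case.

\item[(2)] Where do Reed--Solomon codes lie between the best and the worst codes? On a bounded-degree expander at constant rate, their cost is between $\Omega(n)$ and $O(n\log n)$.

\item[(3)] Can the rate $2/3$ in Theorem \ref{worst}$(b)$ be lowered, and can the codes of that theorem be made explicit?

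\item[(4)] Our constructions need $m$ to be large compared with $n$. Which savings remain when $m=O(\log n)$?
\end{itemize}

\end{document}
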